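\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp convergence rates for Zeng relaxations of pessimistic bilevel programs with one or several followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng's reformulation turns a pessimistic bilevel program into an optimistic one. For convex data, its $\eps$-relaxation leads to a mathematical program with complementarity constraints (MPCC). Parra and Salas \cite{PS} proved that this approximation converges as $\eps\to0$. In this note, we determine how fast. If the follower has $q$ variables, $m$ nonaffine constraints and convex polynomial data of degree at most $d$, the error is $O(\eps^{1/D})$ with $D=d^{\min\{q,m+1\}}$. For every $q$, $m$ and even $d$, this exponent is optimal. We also extend the relaxation, its convergence and the rate to several followers playing a monotone game. The proof rests on a Hoffman-type inequality for convex polynomial systems with the optimal exponent.
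\end{abstract}

\section{Introduction}

A pessimistic leader judges each decision by the worst optimal reaction of the follower. Zeng \cite{Zeng} observed that this problem becomes an optimistic one if the leader also announces a feasible reaction, and an adversary then chooses among the reactions that are at least as good for the follower. Parra and Salas \cite{PS} showed that relaxing this comparison by $\eps>0$ restores the constraint qualification needed for an MPCC reformulation. Their main result \cite[Theorem~5.2]{PS} says that approximate minimizers of the relaxed problems accumulate at pessimistic solutions, provided that the pessimistic value function is lower semicontinuous.

That theorem gives no rate, so it does not say how small $\eps$ must be. It belongs to a long line of approximation results \cite{LM96,Wiesemann,LSS,Benchouk,Cao}. The exact reformulation of Stein and Zemkoho \cite{SZ} avoids the parameter, but is developed under a constraint qualification for the follower's solution set. Error estimates for related regularizations are available when an error bound is assumed \cite{BH,Sharp}.

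For one follower with convex polynomial data, a rate can be read off from any H\"older error bound. In $q$ variables and degree $d$, the best general exponent known to us is that of Borwein, Li and Yao \cite{BLY}, who build on Koll\'ar \cite{Kollar}. It equals $1/N$, where
\[
N=\min\left\{\frac{(2d-1)^q+1}{2},\ \binom{q-1}{\lfloor (q-1)/2\rfloor}d^q\right\}.
\]
For affine constraints, Li \cite{Li} obtained $N=(d-1)^q+1$. The quadratic case was treated by Wang and Pang \cite{WP}, and bounds without convexity can be found in \cite{BMN}.

With several followers, even the reformulation is in question. Aussel, Salas and Schmidt \cite{ASS} proved that pessimistic single-leader multi-follower problems contain optimistic trilevel programming, so a reduction of Zeng's type should not be expected in general. Regularizations that retain the min--max structure were studied by Lignola and Morgan \cite{LigM}.

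In this note, we improve \cite[Theorem~5.2]{PS} in two ways (Theorem~\ref{thm:main}). First, we find its exact worst-case rate for convex polynomial followers. The number $N$ is replaced by $D=d^{\min\{q,m+1\}}$, where $m$ counts the nonaffine constraints, and no smaller number works. In particular, $D$ stays bounded as the dimension grows with $m$ fixed. For $d=4$, $q=10$ and $m=1$, one has $D=16$ while $N>10^8$. Second, we show that both the convergence and the rate hold for monotone games among the followers, still with one announced reaction and one extra constraint. As consequences, we obtain the sharp error caused by bounding the multiplier of the unrelaxed MPCC, and the sharp condition for the simultaneous limit left aside in \cite[Section~6]{PS}. As in \cite{PS}, the results concern approximate global minimizers, not stationary points.

\subsection{Preliminaries}

We use the Euclidean norm $|\cdot|$ and write $[n]=\{1,\dots,n\}$. A feasible point is a \emph{$\delta$-minimizer} if its value exceeds the infimum by at most $\delta$. The letters $c$ and $C$ denote positive constants, which may change between formulas. Empty products equal one.

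\paragraph{Linear systems and variational inequalities:}
Hoffman's lemma \cite{Hoffman} states that for each matrix $A$ there is $C$ such that
\[
\dist(y,\{z\mid Az\le b\})\le C\,|(Ay-b)_+|
\]
for all $y$ and all $b$ for which the system is feasible.

Let $K\subset\R^q$ be nonempty, compact and convex, and let $M:K\to\R^q$ be continuous. A point $y\in K$ solves $\mathrm{VI}(M,K)$ if $\ip{M(y)}{z-y}\ge0$ for all $z\in K$. Solutions exist, and they form a convex set when $M$ is \emph{monotone}, that is, when $\ip{M(y)-M(z)}{y-z}\ge0$ for all $y,z$; see \cite[Chapter~2]{FP}.

\paragraph{Maps and functions of finite order:}
Let $d\ge2$. We say that $M:\R^n\to\R^n$ has \emph{order $d$} if there are an orthogonal projector $P$ and a skew-symmetric matrix $B$ such that, on each bounded set and for suitable $c,C$,
\begin{align}
\ip{M(y)-M(z)}{y-z}&\ge c\,|P(y-z)|^d,\label{eq:M1}\\
|M(y)-M(z)-B(y-z)|&\le C\,|P(y-z)|.\label{eq:M2}
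\end{align}
A differentiable function $g$ has \emph{order $d$} if $\nabla g$ has order $d$ with $B=0$. This is a quantitative form of Rockafellar's faithful convexity \cite{Roc}. Affine functions have every order, with $P=0$. The function $y\mapsto\gamma(Ay)+\ip{a}{y}$ has order $2$ when $\gamma$ is $C^2$ with positive definite Hessian. Polynomials are treated in Lemma~\ref{lem:poly}.

If $g$ has order $d$ and $a=\nabla g(0)$, then on bounded sets
\begin{align}
|g(y)-g(z)-\ip{a}{y-z}|&\le C\,|P(y-z)|,\label{eq:g1}\\
g\left(\tfrac{y+z}{2}\right)&\le\tfrac12\bigl(g(y)+g(z)\bigr)-c\,|P(y-z)|^d.\label{eq:g2}
\end{align}
Indeed, for $u\in\ker P$ we have $\nabla g(\cdot+u)=\nabla g$, and so $g(y+u)-g(y)=g(u)-g(0)=\ip{a}{u}$. Thus $g(y)-\ip{a}{y}$ is a locally Lipschitz function of $Py$, which gives \eqref{eq:g1}. For \eqref{eq:g2}, put $u=y-z$ and $w=(y+z)/2$, and apply \eqref{eq:M1} in the identity
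\[
g(y)+g(z)-2g(w)=\int_0^{1/2}\ip{\nabla g(w+\tau u)-\nabla g(w-\tau u)}{u}\,d\tau .
\]

\section{Pessimistic problems and standing assumptions}\label{sec:setting}

Given $x\in X\subset\R^p$ and finite index sets $I$ and $J$, let
\begin{align*}
K(x)&=\{y\in\R^q\mid h_i(x,y)=0\ (i\in I),\ g_j(x,y)\le0\ (j\in J)\},\\
S(x)&=\{y\in K(x)\mid f(x,z)-f(x,y)+\ip{T(x,y)}{z-y}\ge0\ \ \forall z\in K(x)\},
\end{align*}
where $f,h_i,g_j:X\times\R^q\to\R$ and $T:X\times\R^q\to\R^q$. For $F:X\times\R^q\to\R$, we study
\begin{equation}\label{eq:PBP}\tag{PBP}
\min_{x\in X}\varphi(x),\qquad\text{where }\varphi(x)=\max_{y\in S(x)}F(x,y),
\end{equation}
and we write $v=\inf_X\varphi$.

If $T\equiv0$, then $S(x)$ is the set of minimizers of $f(x,\cdot)$ on $K(x)$, which is the model of \cite{PS}. If $f\equiv0$, $K(x)$ is a product of convex strategy sets, and $T$ stacks the partial gradients of the costs of several followers, each convex in its own variable, then $S(x)$ is their set of Nash equilibria.

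\begin{assumption}\label{as:standard}
The sets $X$ and $Y\subset\R^q$ are nonempty and compact, the data $F,f,h_i,g_j,T$ are continuous on $X\times Y$, and $\emptyset\ne K(x)\subset Y$ for all $x\in X$.
\end{assumption}

\begin{assumption}\label{as:convex}
For each $x\in X$:
\begin{enumerate}
\item[(i)] $-F(x,\cdot)$, $f(x,\cdot)$ and $g_j(x,\cdot)$ are convex and differentiable, and $h_i(x,\cdot)$ is affine;
\item[(ii)] $T(x,\cdot)$ is monotone on $K(x)$.
\end{enumerate}
\end{assumption}

\emph{Throughout, Assumption~\ref{as:standard} holds, and either $T\equiv0$ or Assumption~\ref{as:convex} holds.} When $f(x,\cdot)$ is differentiable, we set
\[
M_x=\nabla_yf(x,\cdot)+T(x,\cdot).
\]
If moreover $f(x,\cdot)$ and $K(x)$ are convex, then $S(x)$ is the solution set of $\mathrm{VI}(M_x,K(x))$. Hence $S(x)$ is always nonempty and compact. The next hypothesis is the one used in \cite{PS} to identify accumulation points.

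\begin{assumption}\label{as:lsc}
The function $\varphi$ is lower semicontinuous.
\end{assumption}

For the rate, we need a condition at a single point $\bar x\in X$. It places no restriction on how the data depend on $x$.

\begin{assumption}\label{as:order}
At $\bar x$:
\begin{enumerate}
\item[(i)] $F(\bar x,\cdot)$ is Lipschitz on $K(\bar x)$, $f(\bar x,\cdot)$ is convex and differentiable, and the $h_i(\bar x,\cdot)$ are affine;
\item[(ii)] $M_{\bar x}$ has order $d_0$;
\item[(iii)] the $g_j(\bar x,\cdot)$ are affine, except for $m$ of them, which have orders $d_1\ge\dots\ge d_m$.
\end{enumerate}
\end{assumption}

In that case, we define
\begin{equation}\label{eq:D}
s=\min\{m,q-1\},\qquad D=d_0\,d_1\cdots d_s .
\end{equation}
By Lemma~\ref{lem:poly}, conditions (ii) and (iii) hold if $f(\bar x,\cdot)$ and the $g_j(\bar x,\cdot)$ are convex polynomials of degree at most $d$, and $T(\bar x,\cdot)$ is a polynomial map of degree at most $d-1$ that is monotone on $\R^q$. We may then take $D=d^{\min\{q,m+1\}}$.

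\section{Zeng reformulation with a single cut}\label{sec:zeng}

For $x\in X$, $\hat y\in K(x)$ and $\eps\ge0$, let
\[
\widehat K(x,\hat y,\eps)=\{y\in K(x)\mid f(x,y)-f(x,\hat y)+\ip{T(x,\hat y)}{y-\hat y}\le\eps\}.
\]
We call the last inequality the \emph{cut}. Evaluating $T$ at $\hat y$ instead of $y$ is Minty's classical device (see \cite{FP}). Consider the optimistic problem
\begin{equation}\label{eq:Z}\tag{$\mathcal Z_\eps$}
\begin{array}{cl}
\displaystyle\min_{x,\hat y,y}&F(x,y)\\
\text{s.t.}&\begin{cases}x\in X,\ \hat y\in K(x),\\
y\text{ maximizes }F(x,\cdot)\text{ on }\widehat K(x,\hat y,\eps).\end{cases}
\end{array}
\end{equation}
For $T\equiv0$, it is exactly the relaxation studied in \cite{PS}.

Call $K(x)$ \emph{qualified} if, at each of its points, every normal vector is a combination of the gradients of the active constraints, with nonnegative coefficients for the inequalities. By \cite[Proposition~4.2]{PS}, a qualified closed convex set containing $\hat y$ remains qualified after adding $\gamma(y)\le\gamma(\hat y)+\eps$, where $\gamma$ is convex and differentiable and $\eps>0$. The cut has this form. Therefore, if Assumption~\ref{as:convex} holds and each $K(x)$ is qualified, Problem~\eqref{eq:Z} with $\eps>0$ is equivalent to the MPCC given by the Karush--Kuhn--Tucker (KKT) conditions of its inner problem.

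The convergence proof in \cite{PS} takes $\hat y\in S(x)$. With several followers, this choice can be useless.

\begin{example}
Let $K(x)=[-1,1]^2$, $f\equiv0$, $T(x,y)=(y_2,-y_1)$ and $F(x,y)=y_1$. This is the zero-sum game with payoff $y_1y_2$, so $S(x)=\{0\}$ and $\varphi(x)=0$. The cut at $\hat y=0$ removes nothing, and the inner maximum is $1$. In contrast, the point $\hat y=(0,1)$, which is not an equilibrium, gives the cut $y_1\le\eps$.\hfill$\Diamond$
\end{example}

Define
\[
\varphi_\eps(x)=\inf_{\hat y\in K(x)}\ \max_{y\in\widehat K(x,\hat y,\eps)}F(x,y),
\]
so that the infimum of \eqref{eq:Z} is $\inf_X\varphi_\eps$. We find a good $\hat y$ by tilting the followers against the leader. For one follower, this perturbation goes back to Molodtsov \cite{Mol}; see also \cite{LM96}.

\begin{proposition}\label{prop:cut}
For each $x\in X$, we have $\varphi_0(x)=\varphi(x)$ and $\varphi_\eps(x)\downarrow\varphi(x)$ as $\eps\downarrow0$. Under Assumption~\ref{as:convex}, for $t>0$ let $z_t$ solve $\mathrm{VI}(M_x-t\nabla_yF(x,\cdot),K(x))$. Then
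\begin{equation}\label{eq:tilt}
\varphi_\eps(x)\le F(x,z_t)+\frac{\eps}{t}
\qquad\text{and}\qquad
\limsup_{t\downarrow0}F(x,z_t)\le\varphi(x).
\end{equation}
\end{proposition}

\begin{proof}
Let $y\in S(x)$ and $\hat y\in K(x)$. Monotonicity of $T(x,\cdot)$ gives
\[
f(x,\hat y)-f(x,y)+\ip{T(x,\hat y)}{\hat y-y}\ge f(x,\hat y)-f(x,y)+\ip{T(x,y)}{\hat y-y}\ge0 .
\]
Thus $S(x)\subset\widehat K(x,\hat y,0)$ and $\varphi(x)\le\varphi_0(x)$. As $\varphi_\eps(x)$ is nondecreasing in $\eps$, the first assertion reduces to $\limsup_{\eps\downarrow0}\varphi_\eps(x)\le\varphi(x)$.

If $T\equiv0$, take $\hat y\in S(x)$. The compact sets $\widehat K(x,\hat y,\eps)$ decrease to $S(x)$, and the inequality follows.

Now let Assumption~\ref{as:convex} hold. Differentiable convex functions on $\R^q$ are $C^1$, so $z_t$ exists. Let $y\in\widehat K(x,z_t,\eps)$. Using in turn the concavity of $F(x,\cdot)$, the definition of $z_t$ and the convexity of $f(x,\cdot)$, we get
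\[
t\bigl(F(x,y)-F(x,z_t)\bigr)\le t\ip{\nabla_yF(x,z_t)}{y-z_t}\le\ip{M_x(z_t)}{y-z_t}\le\eps .
\]
This is the first inequality in \eqref{eq:tilt}. The second holds because every accumulation point of $z_t$, as $t\downarrow0$, solves $\mathrm{VI}(M_x,K(x))$. Taking $t=\sqrt\eps$ finishes the proof.
\end{proof}

\section{Error bounds with optimal exponents}\label{sec:EB}

The leader's variable plays no role in this section. We begin with polynomials. For convex polynomials, the existence of a common subspace of affine directions is classical \cite{Roc}. We need it for monotone maps, together with the exponent.

\begin{lemma}\label{lem:poly}
Let $d\ge2$ be an integer. Every monotone polynomial map $M:\R^n\to\R^n$ of degree at most $d-1$ has order $d$. Every convex polynomial of degree at most $d$ has order $d$.
\end{lemma}

\begin{proof}
Let $M'$ be the Jacobian. The matrices $A(y)=M'(y)+M'(y)^\top$ are positive semidefinite. Let $L=\bigcap_y\ker A(y)$, let $P$ be the orthogonal projector with kernel $L$, and put
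\[
B=\tfrac12\bigl(M'(0)-M'(0)^\top\bigr),\qquad p_{z,w}(t)=\ip{M(z+tw)-M(z)}{w}.
\]

We claim that if $p_{z,w}\equiv0$ for some $z$, then $\ip{M(\cdot)}{w}$ is affine and $w\in L$. After translations, we may assume $z=0$ and $M(0)=0$. Monotonicity at the points $y$ and $tw$ reads
\[
\chi_y(t):=\ip{M(tw)}{y}+t\ip{M(y)}{w}\le\ip{M(y)}{y}\qquad\forall t\in\R .
\]
The function $\chi_y+\chi_{-y}$ is linear in $t$ and bounded above, so it vanishes. Hence the polynomial $\chi_y$ is bounded on both sides, and $\chi_y\equiv\chi_y(0)=0$. At $t=1$, this says that $\ip{M(y)}{w}=-\ip{M(w)}{y}$, which is linear in $y$. Differentiating along $w$ gives $\ip{M'(y)w}{w}=-\ip{M(w)}{w}=0$. Therefore $A(y)w=0$ for all $y$, and the claim is proved.

If $u\in L$, then $p_{0,u}\equiv0$, so $M'(y)^\top u$ is constant by the claim. Thus $M'(y)u=-M'(y)^\top u=Bu$ for all $y$. Consequently, $H(y)=M(y)-By$ satisfies $H(y)=H(Py)$, and $\ip{H(\cdot)}{u}$ is constant for each $u\in L$. The first fact gives \eqref{eq:M2}. Writing $P(y-z)=tw$ with $t>0$ and $|w|=1$, both facts give
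\[
\ip{M(y)-M(z)}{y-z}=\ip{H(z+tw)-H(z)}{tw}=t\,p_{z,w}(t).
\]
The polynomial $p_{z,w}(t)=\sum_{k=1}^{d-1}\alpha_kt^k$ is nondecreasing, and it is nonzero because $w\notin L$. By compactness, $\max_k|\alpha_k|$ is bounded away from zero for bounded $z$ and unit $w\in L^\perp$. Equivalence of norms on polynomials of degree less than $d$ yields, for bounded $t$,
\[
p_{z,w}(t)=\max_{0\le\tau\le1}|p_{z,w}(t\tau)|\ge c\max_k|\alpha_k|t^k\ge c\,t^{d-1}.
\]
This proves \eqref{eq:M1}. If $M$ is a gradient, then $M'(0)$ is symmetric and $B=0$.
\end{proof}

The next result extends Hoffman's lemma. As in the linear case, it needs no constraint qualification, and its constant does not depend on the right-hand side.

\begin{proposition}\label{prop:hoffman}
Let $E$ be a matrix with $n$ columns. Let $g_1,\dots,g_m:\R^n\to\R$ have orders $d_1\ge\dots\ge d_m$, and let $g_{m+1},\dots,g_\ell$ be affine. Put $k=\min\{m,n-\rank E\}$ and
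\[
\Omega(e,b)=\{z\in\R^n\mid Ez=e,\ g_j(z)\le b_j\ (j\in[\ell])\}.
\]
For each $R>0$, there is $C$ with the following property. If $\Omega(e,b)$ contains a point of norm at most $R$, and if $|y|\le R$, $|Ey-e|\le\eps$ and $g_j(y)\le b_j+\eps$ for all $j$, then
\[
\dist(y,\Omega(e,b))\le C\,\eps^{1/(d_1\cdots d_k)}.
\]
\end{proposition}

\begin{proof}
Let $\bar y$ be the projection of $y$ onto $\Omega(e,b)$, and set $u=y-\bar y$ and $w=(y+\bar y)/2$. We will find a feasible point close to $w$. Let $P_j$ and $a_j$ be associated with $g_j$ as in \eqref{eq:g1}, with $P_j=0$ for $j>m$. All constants refer to the ball of radius $3R+1$. Let $\Gamma\ge1$ be a constant to be fixed below, independent of $e,b,y,\eps$. Since $|u|\le2R$, it suffices to treat the case where $r_*=\Gamma^2\eps^{1/(d_1\cdots d_k)}$ is positive and smaller than a fixed constant. In particular, we assume $r_*\le1$.

\emph{Step 1: splitting the constraints.} Start with $W=\ran E^\top$ and $r=\eps$. As long as some $j\in[m]$ satisfies
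\[
\ran P_j\not\subset W\qquad\text{and}\qquad|P_ju|\le\Gamma r^{1/d_j},
\]
select it, replace $W$ by $W+\ran P_j$, and replace $r$ by $\Gamma r^{1/d_j}$. Each selection uses a new index and increases $\dim W$, so there are at most $k$ of them. After selecting $j_1,\dots,j_i$, induction and $d_j\ge2$ give $r\le\Gamma^2\eps^{1/(d_{j_1}\cdots d_{j_i})}\le r_*\le1$. In particular, $r$ never decreases.

From now on, $W$ and $r$ denote the final values. Then $|Eu|\le\eps\le r\le r_*$, and $|P_ju|\le r$ for each selected $j$. Call $j\in[\ell]$ \emph{flat} if $\ran P_j\subset W$, and \emph{curved} otherwise. If $j$ is flat, $P_j$ vanishes on the common kernel of $E$ and the selected projectors, so it factors linearly through these maps. There are finitely many possible selections. Hence, for a constant $C_0$ independent of $\Gamma$,
\begin{equation}\label{eq:split}
|P_ju|\le C_0r\quad(j\text{ flat}),\qquad|P_ju|^{d_j}\ge\Gamma^2r\quad(j\text{ curved}).
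\end{equation}
The second inequality comes from the stopping rule.

\emph{Step 2: flat constraints.} Consider the linear system in $z$
\[
E(z-\bar y)=0,\qquad P_j(z-\bar y)=0,\quad\ip{a_j}{z-\bar y}\le b_j-g_j(\bar y)\quad(j\text{ flat}).
\]
It is satisfied by $\bar y$. By \eqref{eq:g1}, its solutions satisfy $Ez=e$ and all flat constraints. Convexity gives $g_j(w)\le b_j+\eps$, so \eqref{eq:g1} and \eqref{eq:split} show that $w$ violates the system by at most $Cr$. Only finitely many coefficient matrices can occur. Hoffman's lemma therefore provides a solution $z$ with $|z-w|\le C_1r$, where $C_1$ is independent of $\Gamma$. We assume $C_1r_*\le1$, so that $|z|\le3R+1$.

\emph{Step 3: curved constraints.} Let $C_2$ be a common Lipschitz constant of the $g_j$. For curved $j$, \eqref{eq:g2} and \eqref{eq:split} give
\[
g_j(z)\le g_j(w)+C_1C_2r\le b_j+(1-c\,\Gamma^2+C_1C_2)\,r .
\]
Fix $\Gamma\ge1$ with $c\,\Gamma^2\ge1+C_1C_2$. Then $z\in\Omega(e,b)$, and so
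\[
|u|\le|y-z|\le\tfrac12|u|+C_1r .
\]
We conclude that $|u|\le2C_1r_*$.
\end{proof}

In the rest of this section, $K=\{y\in\R^q\mid Ey=e,\ g_j(y)\le0\ (j\in[\ell])\}$ is a nonempty compact set, with the $g_j$ as in Proposition~\ref{prop:hoffman}. The numbers $s$ and $D$ are those of \eqref{eq:D}. For points that lie in $K$, one dimension can be saved.

\begin{corollary}\label{cor:slice}
If a polyhedron $Q$ meets $K$, there is $C$ such that
\[
\dist(y,K\cap Q)\le C\dist(y,Q)^{1/(d_1\cdots d_s)}\qquad\forall y\in K .
\]
\end{corollary}

\begin{proof}
Write $\beta=\dist(y,Q)$. It is bounded on $K$, so an estimate with a larger exponent suffices. Suppose first that $K$ contains a closed ball with center $z\in Q$ and radius $r>0$. If $y'$ is the projection of $y$ onto $Q$, then $(ry'+\beta z)/(r+\beta)$ belongs to $K\cap Q$ and is within $C\beta$ of $y$.

Otherwise, either $K$ lies in a hyperplane, or a hyperplane separates $K$ from $Q$. In both cases, every $y\in K$ is within $\dist(y,Q)$ of this hyperplane, which therefore contains $K\cap Q$. Add its equation and the inequalities of $Q$ to the description of $K$. The equations now have rank at least one, and $y$ violates the system by at most $C\beta$. Proposition~\ref{prop:hoffman} applies with $k\le s$.
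\end{proof}

We now pass to variational inequalities. The polyhedron in the next proof is modeled on the classical description of the solutions of monotone affine problems (see \cite[Chapter~2]{FP}).

\begin{proposition}\label{prop:VI}
Let $M$ have order $d_0$, and let $S$ be the solution set of $\mathrm{VI}(M,K)$. There is $C$ such that, whenever $y\in K$ and $t\ge0$ satisfy
\begin{equation}\label{eq:res}
\ip{M(y)}{z-y}\ge-t\,|z-y|\qquad\forall z\in K,
\end{equation}
we have $\dist(y,S)\le C\,t^{1/(D-1)}$.
\end{proposition}

\begin{proof}
Let $P$ and $B$ be associated with $M$. Fix $y^\circ$ in the relative interior of the convex set $S$, and put $\xi=M(y^\circ)$. For $y^*\in S$ we have $\ip{M(y^*)-\xi}{y^*-y^\circ}\le0$, so $P(y^*-y^\circ)=0$ by \eqref{eq:M1}. Note also that if $g_j$ vanishes on a convex set, then $P_jy$ is constant on that set by \eqref{eq:g2}, and hence so is $\nabla g_j(y)$.

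\emph{Step 1: almost feasible directions.} If $j\in[m]$ and $g_j$ vanishes on $K$, replace $g_j\le0$ by the affine constraints $P_j(y-y^\circ)=0$ and $\ip{a_j}{y-y^\circ}\le0$. By the previous observation and \eqref{eq:g1}, this leaves $K$ unchanged. By averaging, some $\tilde y\in K$ satisfies all remaining nonaffine constraints strictly.

Linearizing the constraints of this description that are active at $y^\circ$ gives a polyhedral cone. It contains $K-y^\circ$ by convexity. Choose finitely many generators $v_i$ of this cone, short enough that $y^\circ+v_i$ satisfies all affine constraints and all constraints inactive at $y^\circ$. For $y^*\in S$ and $\tau\in[0,1]$, put $y^\tau=(1-\tau)y^*+\tau y^\circ\in S$. We claim that
\begin{equation}\label{eq:dir}
\dist(y^\tau+\tau v_i,K)\le C\tau^2,
\end{equation}
with $C$ independent of $y^*$ and $\tau$.

The point $w=y^\tau+\tau v_i=(1-\tau)y^*+\tau(y^\circ+v_i)$ satisfies the affine and the inactive constraints. Let $g_j$ be any other constraint. It is convex and attains its maximum over $S$ at the relative interior point $y^\circ$, so it vanishes on $S$. Thus $g_j(y^\tau)=0$ and $\ip{\nabla g_j(y^\tau)}{v_i}=\ip{\nabla g_j(y^\circ)}{v_i}\le0$. Since $\nabla g_j$ is locally Lipschitz, $g_j(w)\le C\tau^2$. Therefore $(1-\lambda)w+\lambda\tilde y\in K$ for some $\lambda\in[0,1]$ with $\lambda\le C\tau^2$, which proves \eqref{eq:dir}.

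\emph{Step 2: a polyhedral description.} Let
\[
Q=\{y\mid P(y-y^\circ)=0,\ \ip{\xi}{y-y^\circ}\le0,\ \ip{\xi+B(y-y^\circ)}{v_i}\ge0\ \ \forall i\}.
\]
Taking $y^*=y^\circ$ and $\tau\downarrow0$ in \eqref{eq:dir} shows that $\ip{\xi}{v_i}\ge0$, so $y^\circ\in K\cap Q$. If $y\in K\cap Q$, then $M(y)=\xi+B(y-y^\circ)$ by \eqref{eq:M2}. As $B$ is skew-symmetric and the $v_i$ generate a cone containing $K-y^\circ$,
\[
\ip{M(y)}{z-y}=\ip{M(y)}{z-y^\circ}-\ip{\xi}{y-y^\circ}\ge0\qquad\forall z\in K .
\]
Hence $\emptyset\ne K\cap Q\subset S$.

\emph{Step 3: distance to $Q$.} Let $y$ satisfy \eqref{eq:res}, let $y^*$ be its projection onto $S$, and put $\Delta=|y-y^*|$. Since $\Delta$ is bounded and $D\ge2$, the result is immediate unless $0<t\le\Delta$ and $t\Delta\le1$. Assume this, and set $\tau=\sqrt{t\Delta}$. Then $t\le\tau\le(t\Delta)^{1/d_0}\le1$.

By \eqref{eq:M1}, \eqref{eq:res} and $y^*\in S$,
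\begin{gather*}
c\,|P(y-y^\circ)|^{d_0}=c\,|P(y-y^*)|^{d_0}\le\ip{M(y)-M(y^*)}{y-y^*}\le t\Delta,\\
\ip{\xi}{y-y^\circ}\le\ip{M(y)}{y-y^\circ}\le Ct .
\end{gather*}
Next, \eqref{eq:dir} gives $z\in K$ with $|z-y^\tau-\tau v_i|\le C\tau^2$, and so $|z-y|\le\Delta+C\tau$. Monotonicity and $y^\tau\in S$ give $\ip{M(y)}{y-y^\tau}\ge0$. Consequently,
\[
\tau\ip{M(y)}{v_i}\ge\ip{M(y)}{z-y}+\ip{M(y)}{y-y^\tau}-C\tau^2\ge-t(\Delta+C\tau)-C\tau^2,
\]
which yields $\ip{M(y)}{v_i}\ge-C\tau$. Finally, $|M(y)-\xi-B(y-y^\circ)|\le C|P(y-y^\circ)|$ by \eqref{eq:M2}.

Thus $y$ violates each constraint of $Q$ by at most $C(t\Delta)^{1/d_0}$. Hoffman's lemma and Corollary~\ref{cor:slice} give
\[
\Delta\le\dist(y,K\cap Q)\le C(t\Delta)^{1/D}.
\]
It follows that $\Delta^{D-1}\le Ct$.
\end{proof}

\section{Rate of the approximation scheme}\label{sec:rate}

We can now state the main theorem. For $T\equiv0$, part (a) is the convergence statement of \cite[Theorem~5.2]{PS}. The new assertions are the case $T\not\equiv0$ and parts (b) and (c).

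\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:standard} holds, and that either $T\equiv0$ or Assumption~\ref{as:convex} holds. Let $\eps_n,\delta_n\ge0$ tend to zero, and let $(x_n,\hat y_n,y_n)$ be a $\delta_n$-minimizer of \eqref{eq:Z} with $\eps=\eps_n$.
\begin{enumerate}
\item[(a)] We have $F(x_n,y_n)\to v$. Under Assumption~\ref{as:lsc}, all accumulation points of $(x_n)$ are global minimizers of \eqref{eq:PBP}.
\item[(b)] If Assumption~\ref{as:order} holds at some global minimizer of \eqref{eq:PBP}, there is $C$, depending only on the data, such that for all $n$
\[
0\le\varphi(x_n)-v\le F(x_n,y_n)-v\le C\,\eps_n^{1/D}+\delta_n .
\]
\item[(c)] The exponent is optimal. Given $q\ge1$, $m\ge0$ and positive even integers $d_0$ and $d_1\ge\dots\ge d_m$, there is a polynomial problem with $T\equiv0$, satisfying Assumptions~\ref{as:standard}--\ref{as:order} and Slater's condition, such that
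\[
\varphi(x_n)-v\ge\tfrac1{32}\,\eps_n^{1/D}\qquad\text{whenever }\eps_n\le1\text{ and }\delta_n\le\tfrac14\,\eps_n^{1/D}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Proposition~\ref{prop:cut} gives, for every $x\in X$,
\begin{equation}\label{eq:chain}
v\le\varphi(x_n)\le\varphi_{\eps_n}(x_n)\le F(x_n,y_n)\le\varphi_{\eps_n}(x)+\delta_n .
\end{equation}
The last term tends to $\varphi(x)$. Since $x$ is arbitrary, $F(x_n,y_n)$ and $\varphi(x_n)$ tend to $v$. If $\varphi$ is lower semicontinuous, it equals $v$ at each accumulation point of $(x_n)$.

(b) By \eqref{eq:chain}, it suffices to prove that Assumption~\ref{as:order} at a point $\bar x$ implies
\begin{equation}\label{eq:point}
\varphi_\eps(\bar x)\le\varphi(\bar x)+C\eps^{1/D}\qquad\forall\eps\ge0 .
\end{equation}
The case $\eps=0$ is in Proposition~\ref{prop:cut}. Fix $\eps>0$ and $t>0$.

Under Assumption~\ref{as:convex}, the point $z_t$ satisfies \eqref{eq:res} for $M_{\bar x}$, with $t$ multiplied by the maximum of $|\nabla_yF(\bar x,\cdot)|$ on $K(\bar x)$. Proposition~\ref{prop:VI} and the Lipschitz continuity of $F(\bar x,\cdot)$ give
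\begin{equation}\label{eq:zt}
F(\bar x,z_t)\le\varphi(\bar x)+Ct^{1/(D-1)},
\end{equation}
which we combine with \eqref{eq:tilt}.

If instead $T\equiv0$, take $\hat y\in S(\bar x)$ and any $y\in\widehat K(\bar x,\hat y,\eps)$. Let $y'$ minimize $f(\bar x,\cdot)+t|\cdot-y|$ on $K(\bar x)$. Then $t|y'-y|\le f(\bar x,y)-f(\bar x,y')\le\eps$. Taking directional derivatives at $y'$ shows that $y'$ satisfies \eqref{eq:res}. Hence $\dist(y,S(\bar x))\le\eps/t+Ct^{1/(D-1)}$.

In both cases,
\[
\varphi_\eps(\bar x)-\varphi(\bar x)\le C\bigl(\eps/t+t^{1/(D-1)}\bigr),
\]
and $t=\eps^{1-1/D}$ gives \eqref{eq:point}.

(c) We use a chain of powers, a standard source of large error-bound exponents \cite{WP,Kollar}. Let $X=[0,1]$, $Y=[0,1]^q$, and
\begin{gather*}
F(x,y)=x+y_{s+1},\qquad f(x,y)=y_1^{d_0}+(16x)^{D-1}y_{s+1},\\
K(x)=K=\{y\in[0,1]^q\mid y_{j+1}^{d_j}\le y_j\ (j\in[s]),\ \ y_1^{d_j}\le2\ (s<j\le m)\}.
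\end{gather*}
The point $(\frac12,\dots,\frac12)$ is a Slater point. Among the $y\in K$ with $y_{s+1}=\tau\in[0,1]$, the least value of $y_1$ is $\tau^{d_1\cdots d_s}$. So the least value of $f(x,\cdot)$ among them is $\tau^D+(16x)^{D-1}\tau$. It follows that $\varphi(x)=x$ and $v=0$, and all the assumptions hold by Lemma~\ref{lem:poly}.

Let $0<\eps\le1$ and $\sigma=\eps^{1/D}$. Then $\varphi_\eps(x)=x+\tau(x)$, where $\tau(x)$ is the positive root of
\[
\tau^D+(16x)^{D-1}\tau=\sigma^D .
\]
At $x=\sigma/4$ we have $\tau(x)\le\sigma/4$, so $\inf_X\varphi_\eps\le\sigma/2$. For $x\le\sigma/32$, the left-hand side at $\tau=3\sigma/4$ is at most $(\frac9{16}+\frac38)\sigma^D<\sigma^D$, so $\varphi_\eps(x)>3\sigma/4$. Hence every $(\sigma/4)$-minimizer has $\varphi(x)=x>\sigma/32$.
\end{proof}

\begin{remark}
Part (b) does not use Assumption~\ref{as:lsc}, but it does need the infimum to be attained. Take $X=K(x)=[0,1]$, $T\equiv0$, $F(x,y)=x+y$ and $f(x,y)=e^{-1/x}y$, with $f(0,y)=0$. The follower is linear and $v=0$ is not attained. Here $\varphi_\eps(0)=1$ and $\varphi_\eps(x)=x+\min\{1,\eps e^{1/x}\}$ for $x>0$. Thus $\inf_X\varphi_\eps\ge1/\log(1/\eps)$ for small $\eps$.
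\end{remark}

The MPCC associated with $\eps=0$ may exclude every solution of Zeng's problem \cite[Example~4.1]{PS}. Nevertheless, its infimum is correct, and the cost of bounding the multiplier of the cut can be measured.

\begin{corollary}\label{cor:bigM}
Suppose that Assumptions~\ref{as:standard} and~\ref{as:convex} hold and that each $K(x)$ is qualified. Let $v_\Lambda$ be the infimum of the MPCC associated with $(\mathcal Z_0)$ when the multiplier of the cut is at most $\Lambda>0$. Then $v_\Lambda\downarrow v$ as $\Lambda\to\infty$. Under the hypothesis of Theorem~\ref{thm:main}(b), $v_\Lambda-v\le C\Lambda^{-1/(D-1)}$, and this exponent is optimal for even orders.
\end{corollary}

\begin{proof}
The KKT conditions are sufficient for the convex inner problem, so $v_\Lambda\ge v$. Let $x\in X$ and $t=1/\Lambda$. At $y=\hat y=z_t$, the cut is active and has gradient $M_x(z_t)$. By the definition of $z_t$, the vector $\nabla_yF(x,z_t)-\Lambda M_x(z_t)$ is normal to $K(x)$ at $z_t$. So $(x,z_t,z_t)$ satisfies the KKT conditions with multiplier $\Lambda$, and $v_\Lambda\le F(x,z_t)$. The limit and the rate follow from \eqref{eq:tilt} and \eqref{eq:zt}.

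For optimality, restrict the problem of Theorem~\ref{thm:main}(c) to $X=\{0\}$. A KKT point $y$ with multiplier $\eta\le\Lambda$ maximizes $F-\eta f$ on $K$. Since $f\ge0$, for $\Lambda\ge1$ we obtain
\[
F(0,y)\ge\max_{0\le\tau\le1}(\tau-\Lambda\tau^D)\ge\tfrac12(2\Lambda)^{-1/(D-1)}.\qedhere
\]
\end{proof}

For jointly convex data, the uniformity in Proposition~\ref{prop:hoffman} makes the estimate uniform over all leader decisions. The following applies, in particular, to jointly convex polynomials of degree at most $d$.

\begin{corollary}\label{cor:uniform}
Let Assumption~\ref{as:standard} hold with $T\equiv0$, and let $F(x,\cdot)$ be Lipschitz on $Y$, uniformly in $x$. Suppose that, as functions on $\R^{p+q}$, $f$ and the $g_j$ have order $d$, at most $m$ of the $g_j$ are nonaffine, and the $h_i$ are affine. Then $\varphi$ is continuous and, with $\alpha=d^{-\min\{q,m+1\}}$,
\[
\sup_{x\in X}|\varphi_\eps(x)-\varphi(x)|\le C\eps^{\alpha}\qquad\forall\eps\ge0 .
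\]
\end{corollary}

\begin{proof}
Let $V(x)=\min_{K(x)}f(x,\cdot)$. We apply Proposition~\ref{prop:hoffman} in $\R^{p+q}$, including among the equations those that fix the first $p$ coordinates. Applied to $\{x\}\times K(x)$, it gives $\dist(y',K(x))\le C|x-x'|^\alpha$ for $y'\in K(x')$. So $K$ is continuous in the Hausdorff distance, and $V$ is continuous. Adding the constraint $f\le V(x)$ describes $\{x\}\times S(x)$. Hence, if $y'\in K(x')$ and $f(x',y')\le V(x')+\eps$,
\[
\dist(y',S(x))\le C\bigl(|x-x'|+|V(x)-V(x')|+\eps\bigr)^\alpha .
\]
With $\eps=0$, this shows that $S$ and $\varphi$ are continuous. With $x'=x$, it gives the uniform estimate.
\end{proof}

\section{Simultaneous limit for robust pessimistic constraints}\label{sec:robust}

We finish with the problem
\begin{equation}\label{eq:RPBP}\tag{RPBP}
\min_{x\in X}\theta(x)\quad\text{s.t.}\quad\psi_k(x):=\max_{y\in S(x)}G_k(x,y)\le0,\quad k\in[l],
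\end{equation}
and its relaxed and penalized version
\begin{equation}\label{eq:ZR}\tag{$\mathcal Z^\rho_\eps$}
\begin{array}{cl}
\displaystyle\min_{x,(\hat y^k),(y^k)}&\displaystyle\theta(x)+\rho\sum_{k=1}^l\max\{0,G_k(x,y^k)\}\\
\text{s.t.}&\begin{cases}x\in X,\ \hat y^k\in K(x),&k\in[l],\\
y^k\text{ maximizes }G_k(x,\cdot)\text{ on }\widehat K(x,\hat y^k,\eps),&k\in[l].\end{cases}
\end{array}
\end{equation}
When $T\equiv0$, any point of $S(x)$ is an optimal choice for every $\hat y^k$. A common $\hat y$ then suffices, as in \cite[Section~6]{PS}. There, the limits $\eps\to0$ and $\rho\to\infty$ are taken one after the other. Our rate tells how to take them together.

\begin{proposition}\label{prop:robust}
Let $\theta$ and the $\psi_k$ be real-valued and lower semicontinuous on $X$, and let $\bar x$ be a global minimizer of \eqref{eq:RPBP}. Suppose that the standing hypotheses of Section~\ref{sec:setting}, and Assumption~\ref{as:order} at $\bar x$, hold with each $G_k$ in place of $F$. Assume that
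\[
\rho_n\to\infty,\qquad\rho_n\eps_n^{1/D}\to0,\qquad\delta_n\to0 .
\]
If $x_n$ is the leader's decision in a $\delta_n$-minimizer of \eqref{eq:ZR} with $(\rho,\eps)=(\rho_n,\eps_n)$, then all accumulation points of $(x_n)$ are global minimizers of \eqref{eq:RPBP}.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:cut} at $x_n$ and \eqref{eq:point} at $\bar x$, with $F=G_k$. Since $\psi_k(\bar x)\le0$, we obtain
\[
\theta(x_n)+\rho_n\sum_{k=1}^l\max\{0,\psi_k(x_n)\}\le\theta(\bar x)+C\rho_n\eps_n^{1/D}+\delta_n .
\]
Hence $\limsup_n\theta(x_n)\le\theta(\bar x)$. As $\theta$ is bounded below and $\rho_n\to\infty$, also $\limsup_n\psi_k(x_n)\le0$ for each $k$. By lower semicontinuity, every accumulation point is feasible and optimal.
\end{proof}

The coupling between the two parameters cannot be weakened.

\begin{example}
Take $X=[0,1]$ and $K$ as in the proof of Theorem~\ref{thm:main}(c), with $T\equiv0$ and
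\[
f(x,y)=y_1^{d_0},\qquad\theta(x)=x^2,\qquad G_1(x,y)=(1-x)\,y_{s+1}.
\]
Then $\psi_1\equiv0$, and $x=0$ is the only solution of \eqref{eq:RPBP}. For $\eps\le1$, Problem~\eqref{eq:ZR} reduces to minimizing $x^2+\rho(1-x)\eps^{1/D}$ on $[0,1]$. Its minimizer is $\min\{1,\rho\,\eps^{1/D}/2\}$. These minimizers converge to the solution if and only if $\rho_n\eps_n^{1/D}\to0$.\hfill$\Diamond$
\end{example}

\begin{thebibliography}{99}

\bibitem{ASS} D.~Aussel, D.~Salas, and M.~Schmidt. Are single-leader-multi-follower problems particular cases of bilevel optimization? arXiv:2610.23458, 2026.

\bibitem{BMN} S.~Basu and A.~Mohammad-Nezhad. Improved effective {\L}ojasiewicz inequality and applications. arXiv:2211.10034, 2022.

\bibitem{Benchouk} I.~Benchouk, L.~Jolaoso, K.~Nachi, and A.~Zemkoho. Relaxation methods for pessimistic bilevel optimization. \emph{Set-Valued Var. Anal.}, 34(1), 2026.

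\bibitem{BH} M.~Bergounioux and M.~Haddou. A regularization method for ill-posed bilevel optimization problems. \emph{RAIRO Oper. Res.}, 40(1):19--35, 2006.

\bibitem{BLY} J.~M. Borwein, G.~Li, and L.~Yao. Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. \emph{SIAM J. Optim.}, 24(1):498--527, 2014.

\bibitem{Cao} Q.~Cao, B.~Zeng, S.~Zeng, and J.~Zhang. Single-loop gradient algorithms for pessimistic bilevel optimization problems. arXiv:2609.11183, 2026.

\bibitem{FP} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, New York, 2003.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{Kollar} J.~Koll\'ar. An effective {\L}ojasiewicz inequality for real polynomials. \emph{Period. Math. Hungar.}, 38:213--221, 1999.

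\bibitem{LSS} L.~Lampariello, S.~Sagratella, and O.~Stein. The standard pessimistic bilevel problem. \emph{SIAM J. Optim.}, 29(2):1634--1656, 2019.

\bibitem{Li} G.~Li. Global error bounds for piecewise convex polynomials. \emph{Math. Program.}, 137:37--64, 2013.

\bibitem{LigM} M.~B. Lignola and J.~Morgan. MinSup problems with quasi-equilibrium constraints and viscosity solutions. CSEF Working Paper 393, 2015.

\bibitem{LM96} P.~Loridan and J.~Morgan. Weak via strong Stackelberg problem: New results. \emph{J. Glob. Optim.}, 8(3):263--287, 1996.

\bibitem{Mol} D.~A. Molodtsov. The solution of a class of non-antagonistic games. \emph{USSR Comput. Math. Math. Phys.}, 16:67--72, 1976.

\bibitem{PS} J.~Parra and D.~Salas. Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming. arXiv:2611.27717, 2026.

\bibitem{Roc} R.~T. Rockafellar. Ordinary convex programs without a duality gap. \emph{J. Optim. Theory Appl.}, 7:143--148, 1971.

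\bibitem{Sharp} Sharp regularization bounds for simple bilevel optimization: A value function approach. arXiv:2612.28016, 2026.

\bibitem{SZ} O.~Stein and A.~Zemkoho. A true single-level reformulation for pessimistic bilevel optimization. arXiv:2609.38014, 2026.

\bibitem{WP} T.~Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. \emph{Optimization}, 31:1--12, 1994.

\bibitem{Wiesemann} W.~Wiesemann, A.~Tsoukalas, P.-M. Kleniati, and B.~Rustem. Pessimistic bilevel optimization. \emph{SIAM J. Optim.}, 23(1):353--380, 2013.

\bibitem{Zeng} B.~Zeng. A practical scheme to compute the pessimistic bilevel optimization problem. \emph{INFORMS J. Comput.}, 32(4):1128--1142, 2020.

\end{thebibliography}
\end{document}
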